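# The optimal sampling rate for reconstruction in piecewise Jacobi polynomials from Fourier coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider recovering a function from its first $m$ Fourier coefficients by a piecewise polynomial with known breakpoints. The error, measured in the $\mathrm L^2$ norm of a fixed piecewise Jacobi weight, must be within a prescribed factor (greater than one) of the best approximation error. For degree $n$, Adcock and Hansen gave the sufficient condition $m\ge cn^r$, where $r\ge2$ depends on the weight and can be arbitrarily large.

We determine, up to constants, the least $m$ for which any method, linear or not, achieves this. With degree $n$ on every piece, it has order $n^2$ if the exponents of the weight agree across every breakpoint, the points $\pm1$ being identified. Otherwise it is asymptotic to $cn^2\log n$, and we express $c$ through the largest eigenvalue of the Bessel kernel. We also find the order for arbitrary unequal degrees, where a third rate, $n^2/\log n$, appears. A linear method attains all of these rates.

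## 1 Introduction

The Gibbs phenomenon can be removed by using the Fourier coefficients of a piecewise analytic function to fit a piecewise polynomial. The fit is called *quasi-optimal* if its error is bounded by a fixed multiple of the best approximation error. Adcock and Hansen [3] extended generalized sampling so as to obtain such fits in the norms associated with Jacobi polynomials. Their bound on the number of samples is quadratic in the degree for Legendre polynomials and for Chebyshev polynomials of the first and second kinds. For other weights it can be far larger. This raises the following question.

**Problem 1.1.** *For a given piecewise Jacobi weight and given degrees, how many Fourier coefficients are necessary and sufficient for quasi-optimal reconstruction in the weighted norm?*

We show that the order of the answer depends only on the degrees and on the signs of the jumps of the exponents at the breakpoints.

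### 1.1 Piecewise Jacobi weights

Fix $-1=x_0<\dots<x_{l+1}=1$, where $l\ge0$, and let $I_r=(x_r,x_{r+1})$. Let

$$w(x)=g_r(x)(x_{r+1}-x)^{\alpha_r}(x-x_r)^{\beta_r},\qquad x\in I_r,\tag{1.1}$$

where $\alpha_r,\beta_r>-1$ and $g_r$ is positive and continuous on $\overline{I_r}$. We call each piece a *modified Jacobi weight*, and extend $w$ with period 2. The norm of $\mathrm L^2_w(-1,1)$ is written $\|\cdot\|_w$, or $\|\cdot\|_{w,J}$ when the integral is restricted to a set $J$.

Let $\mathbb P_\nu$ denote the polynomials of degree at most $\nu$. For $n=(n_0,\dots,n_l)$, always with $n_r\ge2$, let

$$\mathrm T_n=\{\phi:\phi|_{I_r}\in\mathbb P_{n_r},\ r=0,\dots,l\},$$

and let $\mathcal Q_n:\mathrm L^2_w\to\mathrm T_n$ be the orthogonal projection. The data are

$$\hat f_j=\int_{-1}^1f\,\overline{\psi_j}\,\mathrm dx,\qquad \psi_j(x)=2^{-1/2}\mathrm e^{\mathrm ij\pi x},\qquad |j|\le m/2 .$$

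For $\theta\in(0,1)$, the *optimal sampling rate* $\Theta^*(n;\theta)$ is the least $m\ge1$ for which some map $F$ from the data to $\mathrm L^2_w$ satisfies

$$\|f-F(\hat f)\|_w\le\theta^{-1}\|f-\mathcal Q_nf\|_w\qquad\text{for all }f\in\mathrm L^1\cap\mathrm L^2_w .\tag{1.2}$$

An *end* $e$ is one of the intervals $I_r$ together with one of its endpoints. We write $I_e$, $x_e$, $\ell_e$ and $n_e$ for its interval, endpoint, length and degree. Let $\gamma_e$ be the exponent of $w$ at $x_e$ on the side of $I_e$, let $\gamma_e'$ be the exponent on the other side, and put

$$\delta_e=\gamma_e'-\gamma_e .$$

Thus $\delta_e=\beta_{r+1}-\alpha_r$ at the right end of $I_r$ and $\delta_e=\alpha_{r-1}-\beta_r$ at its left end, with indices modulo $l+1$. Define

$$M_e(n)=\begin{cases}n_e^2\log n_e,&\delta_e>0\quad(\text{a \emph{heavy} end}),\\ n_e^2,&\delta_e=0\quad(\text{a \emph{balanced} end}),\\ n_e^2/\log n_e,&\delta_e<0\quad(\text{a \emph{light} end}).\end{cases}$$

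### 1.2 Key results

**Theorem 1.2.** *Let $w$ be given by (1.1) and let $\theta\in(0,1)$. There are $c,c'>0$, depending only on $w$ and $\theta$, such that for all $n_0,\dots,n_l\ge2$,*

$$c\max_eM_e(n)\le\Theta^*(n;\theta)\le c'\max_eM_e(n).$$

*For every $m\ge\Theta^*(n;\theta)$ and $f\in\mathrm L^1\cap\mathrm L^2_w$, the linear reconstruction $f_{n,m}\in\mathrm T_n$ defined in §2 satisfies*

$$\|f_{n,m}\|_w\le\theta^{-1}\|f\|_w,\qquad\|f-f_{n,m}\|_w\le\theta^{-1}\|f-\mathcal Q_nf\|_w .\tag{1.3}$$

*Its coefficients in an orthonormal basis solve a linear system with condition number at most $\theta^{-2}$.*

When the heavy ends dominate, we can also identify the constant. For $\gamma>-1$, let $\lambda_\gamma(s)$ be the largest eigenvalue of the integral operator on $\mathrm L^2(0,s)$ with the Bessel kernel

$$\sqrt{uu'}\int_0^1J_\gamma(tu)J_\gamma(tu')\,t\,\mathrm dt .\tag{1.4}$$

This function of $s$ increases strictly and continuously from 0 to 1 (Lemma 3.3). For a heavy end, define $s_e$ and $c_e$ by

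$$\lambda_{\gamma_e}(s_e)=1-\theta^2,\qquad c_e=\frac{16\,\delta_e}{\pi^2\ell_es_e^2}.$$

**Theorem 1.3.** *Fix $w$ and $\theta$ as above, and suppose that there is a heavy end. Put*

$$H(n)=\max_{e\ \mathrm{heavy}}c_en_e^2\log n_e .$$

*Then $\Theta^*(n;\theta)/H(n)\to1$ along every sequence of degree vectors for which $M_e(n)/H(n)\to0$ at all balanced and light ends.*

Every breakpoint with unequal exponents has one heavy end and one light end. The two theorems therefore give the following.

**Corollary 1.4.** *Fix $w$ and $\theta$, and let $n_0=\dots=n_l=\bar n$. If $\alpha_r=\beta_{r+1}$ for all $r$ modulo $l+1$, then $\Theta^*(n;\theta)\asymp\bar n^2$. Otherwise,*

$$\lim_{\bar n\to\infty}\frac{\Theta^*(n;\theta)}{\bar n^2\log\bar n}=\max_{e\ \mathrm{heavy}}c_e .$$

The third rate is visible for unequal degrees. For instance, if $w=1$ on $(-1,0)$ and $w=x(1-x)$ on $(0,1)$, then

$$\Theta^*(n;\theta)\asymp\max\{n_0^2\log n_0,\ n_1^2/\log n_1\}.$$

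### 1.3 Relation to previous work

For Legendre polynomials, the sufficiency of a quadratic rate is due to Hrycak and Gröchenig [12]; see also [2]. Adcock, Hansen and Shadrin [5] proved its necessity for $w=1$ on a single interval. Their barrier concerns the unweighted norm, so it is consistent with the last example. Later work treats other sampling models, such as nonuniform frequencies [1] and random frequencies [8].

The closest result, and the best we know of for general Jacobi weights, is [3, Theorem 1.4]. Let $p$ and $q$ be the largest and smallest exponents of $w$, and let $\bar n$ be the largest degree. That theorem takes $m\ge c\bar n^r$ with

$$r=\max\Big\{2,\ p+1,\ 2+2\frac{p-q}{q+1}\Big\}.$$

When $p\ge1$, it also has a stronger norm on the right of the error bound than on the left, and applies to a correspondingly smaller class of functions.

Theorem 1.2 uses the same norm on both sides, lowers the rate whenever $r>2$, and shows that no method can lower it further. On a single interval, for example, the rate for $(\alpha,\beta)=(3,3)$ falls from $n^4$ to $n^2$. For $(\alpha,\beta)=(\frac12,-\frac12)$ it falls from $n^6$ to $n^2\log n$.

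One point in [3] needs care. Its Lemma 3.4 asserts that $w$ is a Helson–Szegő weight whenever all exponents lie in $(-1,1)$. This also requires the ends to be balanced: on a short interval of length $h$ centred at $x_e$, the product of the means of $w$ and $1/w$ has order $h^{-|\delta_e|}$. We do not use that lemma.

The abstract reconstruction of §2 and its optimality are known for bounded measurements on a Hilbert space [4, 6, 7, 15]. Our contribution is the evaluation of its constant for the weights (1.1). The idea that weighted polynomials should be nearly band-limited also underlies spectral reprojection [10]. Other borrowed tools are credited where they are used.

## 2 An optimal reconstruction framework

### 2.1 Analysis of the framework

Let $\mathrm S_m=\operatorname{span}\{\psi_j:|j|\le m/2\}$ and

$$\mathrm V_m=\{t/w:t\in\mathrm S_m\}\cap\mathrm L^2_w .$$

Let $\Pi_m$ be the orthogonal projection of $\mathrm L^2_w$ onto $\mathrm V_m$. Since $\langle f,t/w\rangle_w=\int f\bar t$, the data determine $\Pi_mf$. Set

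$$C_{n,m}=\min\{\|\Pi_m\phi\|_w:\phi\in\mathrm T_n,\ \|\phi\|_w=1\}.$$

This quantity is nondecreasing in $m$, and

$$1-C_{n,m}^2=\max\{\operatorname{dist}_w(\phi,\mathrm V_m)^2:\phi\in\mathrm T_n,\ \|\phi\|_w=1\}.\tag{2.1}$$

When $C_{n,m}>0$, define $f_{n,m}$ to be the unique minimizer of $\|\Pi_m(f-\phi)\|_w$ over $\phi\in\mathrm T_n$.

We include a proof of the next theorem because the Fourier coefficients need not be bounded functionals on $\mathrm L^2_w$.

**Theorem 2.1.** *If $C_{n,m}\ge\theta$, then (1.3) holds. Conversely, if some map satisfies (1.2), even just for piecewise polynomials $f$ of arbitrary degree, then $C_{n,m}\ge\theta$. Hence*

$$\Theta^*(n;\theta)=\min\{m:C_{n,m}\ge\theta\}.$$

*Proof.* The map $\mathcal R:f\mapsto f_{n,m}$ is a linear projection of $\mathrm L^2_w$ onto $\mathrm T_n$, and

$$C_{n,m}\|\mathcal Rf\|_w\le\|\Pi_m\mathcal Rf\|_w\le\|\Pi_mf\|_w\le\|f\|_w .$$

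A bounded projection on a Hilbert space, other than $0$ and $\mathcal I$, satisfies $\|\mathcal I-\mathcal R\|=\|\mathcal R\|$ [18]. Since $f-\mathcal Rf=(\mathcal I-\mathcal R)(f-\mathcal Q_nf)$, we obtain (1.3).

For the converse, let $Z$ be the space of piecewise polynomials with zero data. Suppose that $g\in\mathrm L^2_w$ is orthogonal to $Z$. On piecewise polynomials, the functional $\langle\cdot,g\rangle_w$ is then a linear combination of the data functionals. As $wg\in\mathrm L^1$, the Weierstrass theorem gives $wg\in\mathrm S_m$. Thus $\mathrm V_m^\perp\subseteq\overline Z$.

Now (1.2) forces $F(0)=0$. Hence $\theta\|z\|_w\le\operatorname{dist}_w(z,\mathrm T_n)$ for $z\in Z$, and by continuity for $z\in\mathrm V_m^\perp$. We may assume that $C=C_{n,m}<1$. Take a unit vector $\phi\in\mathrm T_n$ with $\|\Pi_m\phi\|_w=C$, and put $z=\phi-\Pi_m\phi$. Then $\|z\|_w^2=\langle z,\phi\rangle_w=1-C^2$, so

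$$\theta^2(1-C^2)\le\operatorname{dist}_w(z,\mathbb C\phi)^2=C^2(1-C^2).\qquad\square$$

### 2.2 Numerical implementation and stability

Let $k_r\ge0$ be the least integer with $2k_r+1>\max\{\alpha_{r-1},\beta_r\}$, and put

$$\omega(x)=\prod_{r=0}^l(\mathrm e^{\mathrm i\pi x}-\mathrm e^{\mathrm i\pi x_r})^{k_r}.$$

For $t\in\mathrm S_m$, we have $t/w\in\mathrm L^2_w$ exactly when $t$ vanishes to order at least $k_r$ at each $x_r$. Hence the functions $\omega\psi_j/w$ with $-\lfloor m/2\rfloor\le j\le\lfloor m/2\rfloor-\sum_rk_r$ form a basis of $\mathrm V_m$. Their Gram matrix $G$ is the Toeplitz matrix with symbol $|\omega|^2/w$.

If $\{\phi_i\}$ is an orthonormal basis of $\mathrm T_n$, the coefficient vector $a$ of $f_{n,m}$ solves

$$U^*G^{-1}Ua=U^*G^{-1}b,\qquad U_{ji}=\int_{-1}^1\phi_i\overline{\omega\psi_j},\qquad b_j=\int_{-1}^1f\,\overline{\omega\psi_j}.$$

The matrix $U^*G^{-1}U$ is the Gram matrix of the functions $\Pi_m\phi_i$, so its spectrum lies in $[C_{n,m}^2,1]$. This proves the condition number bound in Theorem 1.2. When all exponents are below 1, the only change from [3] is that the Toeplitz matrix of $w$ is replaced by the inverse of the Toeplitz matrix of $1/w$.

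Given the matrix entries, Levinson's algorithm yields the Gohberg–Semencul representation of $G^{-1}$ in $\mathcal O(m^2)$ operations [11]. Each conjugate gradient step then costs $\mathcal O(\bar nm+m\log m)$ operations, as in [3]. The number of steps is bounded in terms of $\theta$ and the tolerance.

An error in the data amounts to adding some $z\in\mathrm S_m$ to $f$. By (1.3), it changes $f_{n,m}$ by at most $\theta^{-1}\|z\|_w$.

## 3 Polynomials near a breakpoint

The constants in $\lesssim$, and those written $c$ or $C$, never depend on $n$, $m$ or the functions being estimated. Let $L_e(h)$ be the set of points of $I_e$ within distance $h$ of $x_e$. Fix an integer $k\ge1$ such that $2k$ exceeds all exponents of $w$, and put

$$K=2k+2,\qquad\Omega(x)=\prod_{r=0}^l\sin^{2k}\frac{\pi(x-x_r)}2 .$$

### 3.1 Growth and weighted approximation

**Lemma 3.1.** *Let $v$ be a modified Jacobi weight on a bounded interval, with exponent $\gamma$ at the endpoint $b$. There is $c_0>0$ such that*

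$$|p(x)|\lesssim\nu^{\gamma+1}\exp\big(c_0\nu\sqrt{|x-b|}\big)\|p\|_v,\qquad p\in\mathbb P_\nu,\quad\nu\ge1,\quad x\in\mathbb R .$$

*In particular, with a constant depending only on $w$,*

$$\|\phi\|_{w,L_e(h)}^2\lesssim(n_e^2h)^{\gamma_e+1}\|\phi\|_{w,I_e}^2,\qquad\phi\in\mathrm T_n,\quad n_e^2h\le\ell_e .\tag{3.1}$$

*Proof.* It suffices to take $v=(1-x)^\gamma(1+x)^\beta$ and $b=1$. The orthonormal Jacobi polynomials satisfy [17, Chapter IV]

$$p_j(x)=p_j(1)\sum_{i=0}^j\frac{(-j)_i(j+\gamma+\beta+1)_i}{i!\,(\gamma+1)_i}\Big(\frac{1-x}2\Big)^i,\qquad 0<p_j(1)\lesssim(j+1)^{\gamma+1/2}.$$

Since $(\gamma+1)_i\gtrsim2^{-i}i!$, the $i$th term of the sum is $\lesssim(Cj^2|1-x|)^i/(i!)^2$ in modulus. Therefore

$$|p_j(x)|\lesssim(j+1)^{\gamma+1/2}\exp\big(c_0j\sqrt{|1-x|}\big).\tag{3.2}$$

Expanding $p$ in this basis and applying the Cauchy–Schwarz inequality gives the first claim. Integration gives (3.1). $\square$

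Let $T_N^*(u)=\cos(N\arccos(1-2u))$. We shall use the following power of the Fejér kernel, a polynomial of degree $K(N-1)$:

$$\rho_N(u)=\Big(\frac{1-T_N^*(u)}{2N^2u}\Big)^K=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^{2K},\qquad u=\sin^2\vartheta .$$

It satisfies

$$\rho_N(0)=1,\qquad\rho_N\gtrsim1\ \text{ on }[0,N^{-2}],\qquad0\le\rho_N(u)\le\min\{1,(N^2u)^{-K}\}\ \text{ on }[0,1].\tag{3.3}$$

**Lemma 3.2.** *For each $\epsilon\in(0,1)$ there is $A\in\mathbb N$, independent of $n$, with the following property. For every $r$ and $\phi\in\mathbb P_{n_r}$, some $q\in\mathbb P_{An_r}$ satisfies*

$$\|\phi-\Omega q/w\|_{w,I_r}\le\epsilon\|\phi\|_{w,I_r}.$$

*Proof.* Let $e$ range over the two ends of $I_r$. Put $u_e=|x-x_e|/\ell_e$ and $a_e=2k-\gamma_e\in(0,K-1)$. On $I_r$ we have $\Omega/w=g\prod_eu_e^{a_e}$, where $g$ is positive and continuous on $\overline{I_r}$. Choose a polynomial $p$ with $|1-gp|\le\epsilon/3$ there, and define

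$$h_e(u)=\int_0^us^{a_e-1}\rho_N(s)\,\mathrm ds\Big/\int_0^1s^{a_e-1}\rho_N(s)\,\mathrm ds .$$

Then $u^{-a_e}h_e(u)$ is a polynomial of degree at most $KN$. By (3.3) the denominator is $\gtrsim N^{-2a_e}$, so on $(0,1]$

$$0\le h_e\le1,\qquad1-h_e(u)\lesssim(N^2u)^{a_e-K}.$$

Take $q=\phi\,p\prod_eu_e^{-a_e}h_e(u_e)$, so that $\Omega q/w=\phi\,gp\prod_eh_e(u_e)$.

By (3.1), there is $c>0$ such that the norm of $\phi$ on $\bigcup_eL_e(c/n_r^2)$ is at most $\frac\epsilon3\|\phi\|_{w,I_r}$. If $N$ is a sufficiently large fixed multiple of $n_r$, then $1-\prod_eh_e(u_e)\le\epsilon/3$ on the rest of $I_r$. Adding the three errors proves the lemma. $\square$

### 3.2 The Bessel limit

The eigenvalues $\lambda_\gamma(s)$ belong to the theory of generalized prolate functions [16]. The next lemma is a form of the hard-edge limit for Jacobi weights (see [14]). We prove the two-ended version that we need.

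**Lemma 3.3.** *The function $\lambda_\gamma$, with $\lambda_\gamma(0)=0$, is continuous and strictly increasing, and tends to 1 at infinity. Let $e_1,e_2$ be the ends of $I_r$. Suppose that $\nu\to\infty$ and that $h_1,h_2\ge0$ satisfy $2\nu\sqrt{h_i/|I_r|}\to s_i\in[0,\infty)$. Then*

$$\max_{0\ne\phi\in\mathbb P_\nu}\frac{\|\phi\|^2_{w,L_{e_1}(h_1)\cup L_{e_2}(h_2)}}{\|\phi\|^2_{w,I_r}}\longrightarrow\max_{i=1,2}\lambda_{\gamma_{e_i}}(s_i).$$

*Proof.* The Hankel transform $\mathcal H_\gamma$, with kernel $\sqrt{tu}J_\gamma(tu)$, is unitary on $\mathrm L^2(0,\infty)$. The number $\lambda_\gamma(s)$ is the squared norm of the Hilbert–Schmidt operator $1_{(0,s)}\mathcal H_\gamma1_{(0,1)}$. This gives continuity and the limit at infinity. The norm is attained, and the transform of a maximizer is analytic on $(0,\infty)$ and not identically zero. Hence $\lambda_\gamma$ is strictly increasing.

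For the limit, suppose first that $g_r=1$, and rescale $I_r$ to $(-1,1)$. Write $\gamma_i=\gamma_{e_i}$. Let $w_i$ be the weight oriented so that $e_i$ lies at $+1$, let $p_{i,j}$ be its orthonormal polynomials, and put

$$\varphi_{i,j}(\vartheta)=p_{i,j}(\cos\vartheta)\sqrt{w_i(\cos\vartheta)\sin\vartheta}.$$

The maximum in question is the norm of the orthogonal projection onto $\mathbb P_\nu$, compressed to the two layers. Substitute $x=\pm\cos(u/\nu)$. The layers become intervals $(0,s_i+o(1))$, and the operator becomes a $2\times2$ block integral operator with kernels

$$\frac1\nu\sum_{j=0}^\nu(-1)^{(i-i')j}\varphi_{i,j}(u/\nu)\,\varphi_{i',j}(u'/\nu).$$

The Mehler–Heine formula [17, Theorem 8.1.1] states that $j^{-\gamma}P_j^{(\gamma,\beta)}(\cos(z/j))\to(z/2)^{-\gamma}J_\gamma(z)$, uniformly for bounded $z$. After normalization, it gives for fixed $u,t_0>0$

$$\varphi_{i,j}(u/\nu)=\sqrt{ju/\nu}\,J_{\gamma_i}(ju/\nu)+o(1),$$

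uniformly in $t_0\nu\le j\le\nu$. For all $j\le\nu$ and bounded $u$, (3.2) gives

$$|\varphi_{i,j}(u/\nu)|\lesssim((j+1)u/\nu)^{\gamma_i+1/2}.$$

Thus the terms with $j<t_0\nu$ contribute $\mathcal O(t_0^{\gamma_i+\gamma_{i'}+2})$ in the limit.

It follows that the diagonal kernels converge pointwise to (1.4). The off-diagonal kernels are alternating Riemann sums, and tend to zero. All kernels are dominated by the square-integrable function $Cu^{\gamma_i+1/2}(u')^{\gamma_{i'}+1/2}$. They therefore converge in Hilbert–Schmidt norm, which proves the limit.

For general $g_r$, multiply $\phi$ by a fixed polynomial uniformly close to $g_r^{1/2}$, or to $g_r^{-1/2}$. This compares the maxima for the weights with and without $g_r$, in both directions, up to a factor arbitrarily close to 1 and a fixed shift of degree. Such a shift does not affect the limit. $\square$

## 4 Estimates for the optimal sampling rate

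Put $\sigma=\pi m/2$. For a heavy end, define

$$d_e(m)=\frac{\delta_e\log m}{\pi\sigma}=\frac{2\delta_e\log m}{\pi^2m}.\tag{4.1}$$

Our plan is to show that $\mathrm V_m$ approximates polynomials well outside the layers $L_e(d_e(m))$, whereas its elements have almost no mass in the interior of these layers. In this section constants may depend on $\epsilon$, unless we say otherwise.

### 4.1 Band-limited cutoffs

We say that a function has *type* $\tau$ if it is entire of exponential type at most $\tau$. The first cutoff is built from Ingham's infinite product [13].

**Lemma 4.1.** *For each $\epsilon\in(0,1)$ there is $C$ with the following property. For every bounded interval $I$, every $\tau>0$ and every $\mu\in\mathbb N$, there is $W:\mathbb R\to[0,1]$ of type $\tau$ with $W\ge1-\epsilon$ on $I$ and*

$$W(x)\le C^\mu\exp\big(-\sqrt{\mu\tau\operatorname{dist}(x,I)}\big).$$

*Proof.* Let $P(u)=\prod_{j\ge1}\operatorname{sinc}(u/(6j^{3/2}))$, where $\operatorname{sinc}u=u^{-1}\sin u$. Then $P$ has type $\frac12$, and $|P|\le P(0)=1$ on $\mathbb R$. At least $\lfloor(|u|/(6\mathrm e))^{2/3}\rfloor$ of the factors have modulus at most $1/\mathrm e$. Hence $|P(u)|\le C_0\mathrm e^{-\sqrt{|u|}}$ for some $C_0\ge1$.

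Bernstein's inequality gives $P(u)\ge1-|u|/2$. Thus $P(u/\mu)^{2\mu}\ge1-|u|$ on $[-1,1]$, and $\int P(u/\mu)^{2\mu}\,\mathrm du\ge1$. The probability density $\kappa$ proportional to $P(u/\mu)^{2\mu}$ is even, has type 1, and satisfies

$$\int_u^\infty\kappa\le C_0^{2\mu}\int_u^\infty\mathrm e^{-2\sqrt{\mu s}}\,\mathrm ds\le2C_0^{2\mu}\mathrm e^{-\sqrt{\mu u}},\qquad u\ge0 .$$

Put $b=\log(4C_0^2/\epsilon)$, and enlarge $I$ by $b^2\mu/\tau$ on each side. Let $W$ be the convolution of the indicator of the enlarged interval with $\tau\kappa(\tau\,\cdot)$. On $I$ we have $1-W\le4C_0^{2\mu}\mathrm e^{-b\mu}\le\epsilon$. At distance $y$ from $I$ we have $W\le2C_0^{2\mu}\mathrm e^{b\mu}\mathrm e^{-\sqrt{\mu\tau y}}$. $\square$

The second cutoff must be very small on one side, with a transition that is as short as possible. We build it from a Coulomb wave function. Related confluent hypergeometric functions describe orthogonal polynomials near a finite jump of the weight [9].

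**Lemma 4.2.** *Let $\epsilon\in(0,1)$ and $\delta>0$. For all sufficiently large $m$ there is a nondecreasing function $Y:\mathbb R\to[0,1]$ of type 1 such that*

$$Y(0)\lesssim m^{-\delta/2},\qquad Y\Big(\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\delta\log m}\pi\Big)\ge1-\epsilon,\qquad1-Y(u)\lesssim\Big(\frac{\log m}u\Big)^K\quad(u>0).$$

*Proof.* Put $\eta=\delta\log m/((1-\epsilon)\pi)$. For an integer $a\ge K$, define

$$g(\xi)=(1-\xi^2)^a\exp\big(\tfrac{\mathrm i}2\eta\operatorname{artanh}\xi\big),\qquad\Phi(u)=\int_{-1}^1g(\xi)\mathrm e^{-\mathrm iu\xi/2}\,\mathrm d\xi .$$

By Plancherel's theorem, $\|\Phi\|_{\mathrm L^2(\mathbb R)}$ is independent of $\eta$. Let $\kappa=|\Phi|^2/\|\Phi\|^2_{\mathrm L^2(\mathbb R)}$ on $\mathbb R$, and let $Y(u)=\int_{-\infty}^u\kappa$. Both extend to functions of type 1.

Substituting $\xi=\tanh s$ gives

$$\Phi(u)=\int_{\mathbb R}\exp\big(\tfrac{\mathrm i}2(\eta s-u\tanh s)\big)(\cosh s)^{-2a-2}\,\mathrm ds .$$

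Move the contour to $\operatorname{Im}s=\vartheta:=(1-\epsilon)\pi/2$, on which $\operatorname{Im}\tanh s=\sin2\vartheta/(2|\cosh s|^2)>0$. For $u\le0$, the exponential has modulus $\exp(-\frac12\eta\vartheta-\frac12|u|\operatorname{Im}\tanh s)$. By Minkowski's inequality,

$$\|\Phi\|_{\mathrm L^2(-\infty,0)}\lesssim\mathrm e^{-\eta\vartheta/2}\int_{\operatorname{Im}s=\vartheta}|\cosh s|^{-2a-1}\,|\mathrm ds|\lesssim\mathrm e^{-\eta\vartheta/2}.$$

Hence $Y(0)\lesssim\mathrm e^{-\eta\vartheta}=m^{-\delta/2}$.

Next, Plancherel's theorem applied to the derivative of $g(\xi)\mathrm e^{-\mathrm i\eta\xi/2}$ gives

$$\int_{\mathbb R}(u-\eta)^2\kappa(u)\,\mathrm du=\frac{\int_{-1}^1(16a^2\xi^2+\eta^2\xi^4)(1-\xi^2)^{2a-2}\,\mathrm d\xi}{\int_{-1}^1(1-\xi^2)^{2a}\,\mathrm d\xi}.$$

The coefficient of $\eta^2$ is $\mathcal O(a^{-2})$. Fix $a$ so that this coefficient is at most $\epsilon^3/2$. For large $m$ the whole expression is at most $\epsilon^3\eta^2$. Chebyshev's inequality then gives $1-Y((1+\epsilon)\eta)\le\epsilon$.

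Finally, $|g^{(j)}(\xi)|\lesssim\eta^j(1-\xi^2)^{a-j}$ for $j\le a$. The extension of $g$ by zero therefore lies in $\mathrm H^a(\mathbb R)$, and $\int u^{2a}\kappa\lesssim\eta^{2a}$. Thus $1-Y(u)\lesssim\min\{1,(\eta/u)^{2a}\}\le(\eta/u)^K$. $\square$

### 4.2 Sufficient conditions

**Proposition 4.3.** *For each $\epsilon\in(0,1)$ there is $D\ge1$, depending only on $w$ and $\epsilon$, with the following property. Suppose that $m\ge Dn_e^2$ at all heavy and balanced ends, and that $m\ge Dn_e^2/\log n_e$ at all light ends. Then every $\phi\in\mathrm T_n$ satisfies*

$$\operatorname{dist}_w(\phi,\mathrm V_m)\le\|\phi\|_{w,B}+\epsilon\|\phi\|_w,\qquad B=\bigcup_{e\ \mathrm{heavy}}L_e\big((1+\epsilon)d_e(m)\big).$$

*Proof.* Since $\epsilon$ is arbitrary, it suffices to take $\epsilon<\frac14$ and prove the estimate with error $(2l+6)\epsilon\|\phi\|_w$, and with $B$ made of layers of width

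$$\frac{1+\epsilon}{(1-\epsilon)(1-2\epsilon)}\,d_e(m).$$

As $m\ge D$, we may assume that $m$ is large and that these layers are disjoint. Suppose first that $\phi$ is supported in $I=I_r$ and that $\|\phi\|_w=1$. Let $e_1,e_2$ be the ends of $I$.

*Step 1: construction.* Take $q\in\mathbb P_\nu$, $\nu=An_r$, from Lemma 3.2. On $I$, the function $v=\Omega^2/w$ is a modified Jacobi weight with exponents $4k-\gamma_e$, and $\|q\|_{v,I}\le2$. Lemma 3.1 gives, for either end,

$$|q(x)|\lesssim\nu^{4k-\gamma_e+1}\exp\big(c_0\nu\sqrt{|x-x_e|}\big).$$

Take $W$ from Lemma 4.1 with $\tau=\epsilon\sigma$ and $\mu=\lceil4c_0^2\nu^2/(\epsilon\sigma)\rceil$. On the component of $\mathbb R\setminus I$ that starts at $x_e$, we then have

$$|q(x)W(x)|\lesssim C^\mu\nu^{4k-\gamma_e+1}\exp\big(-\tfrac12\sqrt{\epsilon\sigma|x-x_e|}\big).\tag{4.2}$$

If $e$ is heavy, take $Y$ from Lemma 4.2 with $\delta=\delta_e$, and put $E_e(x)=Y((1-2\epsilon)\sigma y)$. Here $y$ is the signed distance from $x_e$, positive in the direction of $I$. If $e$ is not heavy, put $E_e=1$.

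Let $E=E_{e_1}+E_{e_2}-1$, so that $|E|\le1$ on $\mathbb R$. If $e_1$ is heavy, then on the half-line beyond it,

$$|E|\le E_{e_1}+(1-E_{e_2})\lesssim m^{-\delta_{e_1}/2}+(m^{-1}\log m)^K\lesssim m^{-\delta_{e_1}/2},\tag{4.3}$$

because $K>\delta_{e_1}$. The same holds with the ends interchanged.

The function $qWE$ is integrable and has type $(1-\epsilon)\sigma$. The function $\Omega$ is a fixed trigonometric polynomial. By the Paley–Wiener theorem and Poisson summation,

$$t(x)=\Omega(x)\sum_{j\in\mathbb Z}(qWE)(x+2j)$$

belongs to $\mathrm S_m$ for large $m$. Since $\Omega^2/w$ is bounded, $t/w\in\mathrm V_m$. On $(-1,1)$, write

$$t=1_I\,\Omega qWE+t_{e_1}+t_{e_2},$$

where $t_e$ comes from the part of $qWE$ on the half-line beyond $x_e$.

*Step 2: the main term.* On $I\setminus B$ we have $|1-WE|\le3\epsilon$. On $I\cap B$, at least one of $E_{e_1},E_{e_2}$ is at least $1-\epsilon$, so $|1-WE|\le1+\epsilon$. Together with $|WE|\le1$ and Lemma 3.2, this gives

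$$\|\phi-\Omega qWE/w\|_{w,I}\le\|\phi\|_{w,B}+4\epsilon .\tag{4.4}$$

*Step 3: the tails.* Parametrize one period by the distance $y\in(0,2)$ from $x_e$, now measured outwards. Then $\Omega^2/w\lesssim y^{4k-\gamma_e'}$, and

$$\sum_{j\ge0}\exp\big(-\tfrac12\sqrt{\epsilon\sigma(y+2j)}\big)\lesssim\exp\big(-\tfrac14\sqrt{\epsilon\sigma y}\big).$$

Integrating (4.2), and using (4.3) at heavy ends, we obtain

$$\|t_e/w\|_w\lesssim C^\mu\,\nu^{4k-\gamma_e+1}\,m^{-(4k-\gamma_e'+1)/2}\,m^{-\max\{\delta_e,0\}/2}.$$

Since $\mu\lesssim1+n_e^2/m$ and $4k\ge\gamma_e$, it follows that

$$\|t_e/w\|_w\lesssim\Big(\frac{n_e^2}m\Big)^{1/2}\mathrm e^{Cn_e^2/m}\,m^{\min\{\delta_e,0\}/2},\tag{4.5}$$

with constants independent of $D$.

If $\delta_e\ge0$, the right side is at most $D^{-1/2}\mathrm e^{C/D}$. If $\delta_e<0$, the hypothesis gives $m\ge n_e$, and hence $n_e^2/m\le D^{-1}\log m$. The right side is then at most $(\log m)^{1/2}m^{C/D+\delta_e/2}$. In both cases, $\|t_e/w\|_w\le\epsilon$ once $D$ is large enough.

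For general $\phi$, apply the construction to each piece and add the results. The errors (4.4) have disjoint supports, so their sum has norm at most $\|\phi\|_{w,B}+4\epsilon\|\phi\|_w$. The $2l+2$ tails contribute at most $(2l+2)\epsilon\|\phi\|_w$. $\square$

### 4.3 Necessary conditions

We first show that the width (4.1) cannot be reduced.

**Proposition 4.4.** *Let $e$ be heavy and let $\epsilon\in(0,\frac12)$. Put $d=d_e(m)$ and $J=L_e((1-\epsilon)d)\setminus L_e(\epsilon d)$. Then*

$$\sup\{\|v\|_{w,J}:v\in\mathrm V_m,\ \|v\|_w\le1\}\to0,\qquad m\to\infty .$$

*Proof.* Write $v=t/w$. Regard $t$ as a function of the signed distance $y$ from $x_e$, positive in the direction of $I_e$, and put $F(z)=t(d(1+z)/2)$. Then $F(z)=\mathcal O(\mathrm e^{\tau|\operatorname{Im}z|})$ with $\tau=\sigma d/2$. By (4.1),

$$\mathrm e^{\pi\tau}=m^{\delta_e/2}.$$

Cut the plane along $(-\infty,-1]$ and $[1,\infty)$. There write $z=\cos\zeta$ with $0<\operatorname{Re}\zeta<\pi$, and define

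$$\Psi(z)=\mathrm e^{\tau(\zeta-\sin\zeta)}(1+\sin\zeta)^{-K}.$$

We have $\operatorname{Re}\sin\zeta\ge|\operatorname{Im}z|$, and therefore $|1+\sin\zeta|^2\ge1+|\sin\zeta|^2\ge|z|^2$. Thus $F\Psi$ is analytic in the cut plane and is $\mathcal O(|z|^{-K})$ at infinity.

On both banks of the right cut, $|\Psi(x)|=|x|^{-K}$. On both banks of the left cut, $|\Psi(x)|=m^{\delta_e/2}|x|^{-K}$. The set $J$ corresponds to real $z$ with $|z|\le1-2\epsilon$. There $\zeta-\sin\zeta$ is bounded below by a positive constant, so $\Psi(z)\ge2^{-K}m^c$ for some $c>0$. For these $z$, Cauchy's formula for $F\Psi$ yields

$$|F(z)|\lesssim m^{-c}\Big(\int_1^\infty\frac{|F(x)|}{x^K}\,\mathrm dx+m^{\delta_e/2}\int_{-\infty}^{-1}\frac{|F(x)|}{|x|^K}\,\mathrm dx\Big).\tag{4.6}$$

By the Cauchy–Schwarz inequality and periodicity,

$$\int_0^R|t(y)|\,\mathrm dy\lesssim R^{(\gamma_e+1)/2}(1+R),\qquad R>0 .$$

Apply this with $R=2^jd$, $j\ge0$, and note that $K>(\gamma_e+3)/2$. Summing over these dyadic ranges shows that the first integral in (4.6) is $\lesssim d^{(\gamma_e-1)/2}$. In the same way, the second is $\lesssim d^{(\gamma_e'-1)/2}$. Hence

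$$|t|\lesssim m^{-c}d^{(\gamma_e-1)/2}\big(1+(md)^{\delta_e/2}\big)\quad\text{on }J .$$

On $J$ we have $w\asymp d^{\gamma_e}$. Also $|J|\le d$ and $md\asymp\log m$. Therefore $\|v\|_{w,J}\lesssim m^{-c}(\log m)^{\delta_e/2}\to0$. $\square$

For the remaining ends we need a weighted counterpart of the exponential bound in [5].

**Proposition 4.5.** *There is $c>0$, depending only on $w$, such that for every end $e$,*

$$C_{n,m}\lesssim m^{\max\{-\delta_e,0\}/2}\,\mathrm e^{-cn_e^2/m}\qquad\text{whenever }n_e\le m\le cn_e^2 .$$

*Proof.* Write $\nu=n_e$, and use the coordinate $y$ of the previous proof. Put

$$j=\Big\lfloor\frac{\nu^2}{1000\sigma}\Big\rfloor,\qquad N=\Big\lfloor\frac\nu{4j}\Big\rfloor,\qquad N'=\Big\lceil\frac\nu{2K}\Big\rceil .$$

For small $c$ we have $1\le j\le\nu/4$, and so $N\ge\nu/(8j)$. Define

$$\chi(y)=\big(1-T_N^*(y/\ell_e)^2\big)^j\rho_{N'}(y/\ell_e),\qquad0\le y\le\ell_e,$$

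and let $\chi=0$ elsewhere on $\mathbb R$. On $[0,\ell_e]$ this is a polynomial of degree at most $\nu$ that vanishes to order at least $j$ at both endpoints. Its $j$th distributional derivative $\phi$ therefore defines an element of $\mathrm T_n$ supported in $\overline{I_e}$.

Since $1-T_N^*(u)^2=4N^2u+\mathcal O(u^2)$ and $\ell_e\le2$,

$$\phi(0^+)=j!\,(4N^2/\ell_e)^j\ge\big(\nu^2/(100j)\big)^j .$$

Lemma 3.1 now gives

$$\|\phi\|_w\gtrsim\nu^{-\gamma_e-1}\big(\nu^2/(100j)\big)^j .\tag{4.7}$$

Fix a Schwartz function $\Phi$ whose transform $\int\Phi(y)\mathrm e^{-\mathrm i\xi y}\,\mathrm dy$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Phi_\sigma=\sigma\Phi(\sigma\,\cdot)$, and let $f$ be the 2-periodization of $\Phi_\sigma*\phi=\Phi_\sigma^{(j)}*\chi$. Then $f$ and $\phi$ have the same data, so $\|\Pi_m\phi\|_w\le\|f\|_w$.

Integration by parts in the inversion formula gives $|\Phi^{(j)}(y)|\lesssim3^j(1+|y|)^{-2k}$, uniformly in $j$. By (3.3), $|\chi(y)|\lesssim(1+\nu^2|y|)^{-2k-2}$. We convolve these bounds, using $\sigma\le\nu^2$ and $1+\sigma|y|\le(1+\sigma|y-y'|)(1+\sigma|y'|)$, and then periodize. This gives

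$$|f(y)|\lesssim3^j\sigma^{j+1}\nu^{-2}(1+\sigma|y|)^{-2k},\qquad|y|\le1 .$$

Let $\gamma_*=\min\{\gamma_e,\gamma_e'\}$. Then $\int_{|y|<R}w\lesssim R^{\gamma_*+1}$ for $R\le1$, and $4k>\gamma_*+1$. Hence

$$\|f\|_w\lesssim3^j\sigma^{j+1}\nu^{-2}\sigma^{-(\gamma_*+1)/2}.$$

Dividing by (4.7), we find that

$$C_{n,m}\lesssim\Big(\frac{300j\sigma}{\nu^2}\Big)^j\Big(\frac{\nu^2}\sigma\Big)^{(\gamma_e-1)/2}\sigma^{(\gamma_e-\gamma_*)/2}.$$

The first factor is at most $(0.3)^j$, and it absorbs the second because $j\asymp\nu^2/m$. Since $\gamma_e-\gamma_*=\max\{-\delta_e,0\}$, the result follows. $\square$

### 4.4 Proofs of the key results

We use Theorem 2.1 throughout. For a heavy end and fixed $b>0$, the definitions of $c_e$ and $d_e$ show that, as $n_e\to\infty$,

$$m\sim b\,c_en_e^2\log n_e\quad\Longrightarrow\quad2n_e\sqrt{d_e(m)/\ell_e}\to s_e/\sqrt b .\tag{4.8}$$

*Proof of Theorem 1.2.* In view of §2, only the bounds for $\Theta^*$ remain.

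*Upper bound.* Put $\epsilon=\frac12\sqrt{1-\theta^2}$, and let $m\ge c'\max_eM_e(n)$ with $c'$ large. Then Proposition 4.3 applies. The function $m^{-1}\log m$ decreases for $m\ge3$, so at each heavy end

$$n_e^2d_e(m)\lesssim\frac{\log(c'n_e^2\log n_e)}{c'\log n_e}\lesssim\frac{\log c'}{c'} .$$

By (3.1), $\|\phi\|_{w,B}\le\epsilon\|\phi\|_w$ for all $\phi\in\mathrm T_n$ once $c'$ is large enough. Now (2.1) gives $1-C_{n,m}^2\le4\epsilon^2=1-\theta^2$.

*Lower bound at a heavy end.* Fix $b\in(0,1)$, put $m=\lfloor b\,c_eM_e(n)\rfloor$, and let $n_e\to\infty$. Let $\epsilon$ be small, and let $J$ be as in Proposition 4.4. Lemma 3.3, (4.8) and (3.1) provide unit vectors $\phi\in\mathrm T_n$, supported in $I_e$, with

$$\liminf\|\phi\|_{w,J}^2\ge\lambda_{\gamma_e}\big(s_e\sqrt{(1-\epsilon)/b}\big)-C\epsilon^{\gamma_e+1},$$

where $C$ is independent of $\epsilon$. Since $\lambda_{\gamma_e}$ is continuous and strictly increasing, we may fix $\epsilon$ so that the right side exceeds $1-\theta^2$.

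For every $v\in\mathrm V_m$ with $\|v\|_w\le1$,

$$|\langle\phi,v\rangle_w|\le\|v\|_{w,J}+\big(1-\|\phi\|_{w,J}^2\big)^{1/2}.$$

Proposition 4.4 thus shows that $\|\Pi_m\phi\|_w<\theta$ for large $n_e$. Consequently,

$$\Theta^*(n;\theta)\ge b\,c_eM_e(n)\tag{4.9}$$

for all sufficiently large $n_e$, whatever the other degrees may be.

*Lower bound at a balanced or light end.* Put $m=\max\{\Theta^*(n;\theta),n_e\}$, so that $C_{n,m}\ge\theta$. By Proposition 4.5, either $m>cn_e^2$ or

$$n_e^2/m\lesssim1+|\delta_e|\log n_e .$$

In both cases $m\gtrsim M_e(n)$. As $M_e(n)/n_e\to\infty$, this forces $m=\Theta^*(n;\theta)$ for large $n_e$.

Finally, at an end of any kind, bounded values of $n_e$ are covered by $\Theta^*\ge1$. $\square$

*Proof of Theorem 1.3.* There is a light end, so the hypothesis implies $H(n)\to\infty$. Applying (4.9) at an end that attains $H(n)$ gives $\liminf\Theta^*/H\ge1$.

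For the reverse inequality, fix $b>1$ and put $m=\lceil bH(n)\rceil$. We must show that $C_{n,m}\ge\theta$ eventually. By passing to subsequences, we may assume that each $n_r$ is constant or tends to infinity. Then $m/n_e^2\to\infty$ at every heavy end, and $m/M_e(n)\to\infty$ at every other end. Proposition 4.3 therefore applies eventually, for any fixed $\epsilon$.

At a heavy end of constant degree, the layer carries vanishing mass by (3.1). At the other heavy ends, (4.8) and the monotonicity of $d_e$ give

$$\limsup2n_e\sqrt{d_e(m)/\ell_e}\le s_e/\sqrt b .$$

Applying Lemma 3.3 on each interval and using (2.1), we obtain

$$\limsup\sqrt{1-C_{n,m}^2}\le\max_{e\ \mathrm{heavy}}\lambda_{\gamma_e}\big(s_e\sqrt{(1+\epsilon)/b}\big)^{1/2}+\epsilon .$$

For small $\epsilon$, the right side is less than $\sqrt{1-\theta^2}$. Since $b>1$ was arbitrary, $\limsup\Theta^*/H\le1$. $\square$

## 5 Conclusions and challenges

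For a fixed piecewise Jacobi weight with known breakpoints, we have found the order of the least number of Fourier coefficients that permits reconstruction with a prescribed quasi-optimality constant greater than one. We have also found the leading constant when the heavy ends dominate. This includes equal degrees whenever the exponents disagree at some breakpoint.

The leading constants in the balanced and light regimes are not determined here. Nor have we tracked how the estimates depend on the weight, which would matter for colliding breakpoints or growing exponents. Finally, our stability bounds concern the reconstruction map and the matrix $U^*G^{-1}U$. The Toeplitz matrix $G$ need not be uniformly well conditioned, and a rounding error analysis of its inversion remains to be carried out.
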